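\documentstyle[11pt,amssymb]{article}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\stmt}[1]{\vspace{.2cm}\noindent{\bf #1}\quad}
\newcommand{\proof}{\vspace{.2cm}\noindent{\it Proof.}\quad}
\newcommand{\qed}{\hfill$\Box$\vspace{.2cm}}
\begin{document}
\begin{center}{\Large\bf
Fluctuation Formulas for the Lattice Log-Gas\\ at Rational Filling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\begin{quote}
The circular $\beta$-ensemble restricted to $M$ equally spaced sites, a
fraction $p/q$ of them occupied, is predicted to behave as a conductor
for $\beta<2q^2$. Throughout this range it is proved that the limiting
variance of a smooth linear statistic, on the macroscopic or any
mesoscopic scale, is at least that of the continuum gas. The logarithm
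of the Laplace transform at $t$ is shown to agree in the limit with the
continuum value up to $O(1+|t|)$. At exact half filling the continuum
central limit theorem is proved for all $\beta<8$, and the dipole moment
and potential statistics are shown to have variance asymptotic to
$\beta^{-1}\log N$. The proof locates inside the gas a second log-gas,
whose particles carry charge $1/q$.
\end{quote}

\section{INTRODUCTION}
\setcounter{equation}{0}

The fluctuations of linear statistics in the circular $\beta$-ensemble
are well understood. The eigenvalue p.d.f.\ is proportional to
\begin{equation}\label{gas}
\prod_{1\le j<k\le N}|e^{i\theta_j}-e^{i\theta_k}|^\beta ,
\end{equation}
and for smooth real $f$ the centred statistic $\sum_jf(\theta_j)$ tends
to a Gaussian of variance
\begin{equation}\label{sig}
\sigma^2(f)={2\over\beta}\sum_{k\in{\bf Z}}|k||\hat f_k|^2
={1\over2\pi^2\beta}\int\!\!\int
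{(f(\theta)-f(\phi))^2\over|e^{i\theta}-e^{i\phi}|^2}\,d\theta\,d\phi .
\end{equation}
This is due to Johansson [1], and it also holds on mesoscopic scales
[2]. Baker and Forrester [3] found the exact distributions of two
singular statistics, the dipole moment and the potential at a point,
whose variance grows as $\beta^{-1}\log N$. For the gas on a line they
also identified the variance of the dipole moment with the
susceptibility of a conductor.

Suppose now that the particles are confined to the sites
$\theta_x=2\pi x/M$, $0\le x<M$, with the same weight (\ref{gas}).
This is the Dyson--Gaudin gas, which is solvable at $\beta=1,2,4$ [4].
Central limit theorems for discrete ensembles at general $\beta$ were
obtained in [5,6] from Nekrasov's equations, but these require the pair
factor to be replaced by a ratio of gamma functions. We know of no
published central limit theorem for (\ref{gas}) on a lattice outside
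the solvable cases.

Nor is one expected for all $\beta$. At filling $N/M=p/q$ in lowest
terms, renormalization group arguments predict that the gas locks to the
lattice when $\beta>2q^2$, and has the fluctuations of the continuum
when $\beta<2q^2$. See Narayan and Shastry [7] for half filling, where
the critical value is $\beta=8$, and [8] for the corresponding
transition in R\'enyi entropies. The mechanism is that of Schmid's
transition [9].

Our aim is to establish conducting behaviour in the whole predicted
range. Let $\omega_x\in\{0,1\}$ be the occupation numbers, and put
$$
\rho=N/M,\qquad c_x=\omega_x-\rho,\qquad A(f)=\sum_xc_xf(\theta_x).
$$
By rotation invariance $\E A(f)=0$. To treat all scales at once, define
for $0<\lambda\le1$
$$
f_\lambda(\theta)=f\Big(2\arctan(\lambda^{-1}\tan(\theta/2))\Big).
$$
This is $f$ composed with a M\"obius map. It varies on an arc containing
about $\lambda M$ sites, and $\sigma^2(f_\lambda)=\sigma^2(f)$.

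\stmt{Theorem 1.1} {\it Let $N/M\to p/q$ with $0<p<q$ coprime, and let
$0<\beta<2q^2$. Let $f$ be smooth, and let $\lambda=\lambda_M\in(0,1]$
satisfy $\lambda M\to\infty$. Then}
\begin{equation}\label{lower}
\liminf_{M\to\infty}\Var A(f_\lambda)\ge\sigma^2(f).
\end{equation}
{\it Moreover there is $C=C(\beta,f)$ such that, for each real $t$,
every limit point of $\log\E e^{tA(f_\lambda)}$ lies in the interval}
\begin{equation}\label{laplace}
\Big[\,{t^2\sigma^2(f)\over2},\ \ {t^2\sigma^2(f)\over2}+C(1+|t|)\,\Big].
\end{equation}

\stmt{Theorem 1.2} {\it Let $M=2N$ and $0<\beta<8$, with $f$ and
$\lambda$ as above. Then
$\log\E e^{tA(f_\lambda)}\to t^2\sigma^2(f)/2$ for all real $t$. Thus
$A(f_\lambda)$ converges, in distribution and in moments, to a centred
Gaussian of variance $\sigma^2(f)$.}

\stmt{Corollary 1.3} {\it Let $D$ be either of the sums over particles
$$
{1\over2}\sum_{j=1}^N(\theta_j-\pi),\qquad
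-\sum_{j=1}^N\log\Big|2\sin{\theta_j-\pi/M\over2}\Big| .
$$
If $N/M\to p/q$ and $0<\beta<2q^2$, then
$\Var D\ge(\beta^{-1}-o(1))\log N$. If $M=2N$ and $0<\beta<8$, then
$\Var D\sim\beta^{-1}\log N$.}
\vspace{.2cm}

Two parts of the prediction are not proved here. Away from half filling
we do not remove the term $C(1+|t|)$, and so do not obtain the central
limit theorem. Also, we do not show that the gas locks for $\beta>2q^2$.

In Section 2 we give upper bounds, valid for all $\beta$. In Section 3
a configuration is read as a word in the letters $0,1$, and we consider
moving a fixed block of letters from one place in the word to another.
Such blocks act as charges $1/q$, like the defects described by Hubbard
[10], so their coupling is $\beta/q^2$. An argument comparing energy
with entropy, in the spirit of Thouless [11], shows that they are mobile
on every scale when $\beta/q^2<2$. In Section 4 we prove a lower bound
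on the variance for a gas of mobile charges with coupling less than 2.
The two results are combined in Section 5. The consequence for the
susceptibility is given in Section 6.

\section{UPPER BOUNDS}
\setcounter{equation}{0}

\subsection{A finite $N$ inequality}

We use the discrete Pr\'ekopa--Leindler inequality [12,13]. If
$F_1,\dots,F_4\ge0$ on ${\bf Z}^d$ satisfy
$$
F_1(h)F_2(h')\le F_3(\lfloor(h+h')/2\rfloor)\,F_4(\lceil(h+h')/2\rceil)
$$
for all $h,h'$, with rounding in each coordinate, then
$\sum F_1\sum F_2\le\sum F_3\sum F_4$.

\stmt{Proposition 2.1} {\it Consider (\ref{gas}), for any $\beta>0$, on
any finite subset of the circle and with any positive one-body weights.
Put $L(f)=\log\E e^{\sum f(\theta_j)}+\log\E e^{-\sum f(\theta_j)}$.
Then}
\begin{equation}\label{crude}
L(f)\le C_\beta(\|f'\|_\infty+\|f'\|_\infty^2),
\end{equation}
{\it and for smooth $f$}
\begin{equation}\label{sharp}
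L(tf)\le t^2\sigma^2(f)+C_{\beta,f}(1+|t|).
\end{equation}

\proof Describe a configuration by its counting function $h$, which
increases from $0$ to $N$ in unit steps. Given $h,h'$, the floor and
ceiling of their mean are again counting functions. They have the same
sum $h+h'$, and their difference is $\delta$ mod 2, where
$\delta=h-h'$.

Write $\Delta\delta=\delta(\theta)-\delta(\phi)$ and
$dm=d\theta\,d\phi/|e^{i\theta}-e^{i\phi}|^2$. The sum of the energies
of two configurations is half the energy of their sum plus half the
energy of their difference. The Fourier series of the logarithm then
shows that passing to the new pair multiplies the product of the two
weights by $e^{\beta Q/8}$, where
$$
Q=\int\!\!\int\Big((\Delta\delta)^2-1_{\Delta\delta\ {\rm odd}}\Big)dm\ge0 .
$$
Hence $L(f)\le\sup_\delta(-\int\delta f'-\beta Q/8)$. For any bounded
$g$ of mean zero,
\begin{equation}\label{mz}
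\Big|\int\delta g\Big|\le{\|g\|_\infty\over2\pi}\int\!\!\int|\Delta\delta|
\,d\theta\,d\phi\le C\|g\|_\infty(1+\sqrt Q),
\end{equation}
and (\ref{crude}) follows.

For (\ref{sharp}) write $-\int\delta f'=\int\!\!\int\Delta u\,\Delta\delta\,dm$.
Here $u$ is a multiple of the conjugate function of $f$, and
$\int\!\!\int(\Delta u)^2dm=\beta\sigma^2(f)/2$. Let $\tau=1+|t|$. By
Cauchy--Schwarz the region $|e^{i\theta}-e^{i\phi}|>1/\tau$ contributes
at most $(\beta\sigma^2/2)^{1/2}(Q+C\tau)^{1/2}$. The remaining region
contributes $\int\delta g$, where $g$ is a principal value integral of
mean zero and size $O(1/\tau)$, so (\ref{mz}) applies. Thus
$$
-t\int\delta f'\le\Big(|t|(\beta\sigma^2/2)^{1/2}+C\Big)(Q+C\tau)^{1/2}+C .
$$
Subtract $\beta Q/8$ and maximize over $Q$. \qed

A M\"obius map changes only the sites and the one-body weights. So
(\ref{crude}) and (\ref{sharp}) hold for $f_\lambda$ with the constants
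of $f$. Since $\E A=0$, it follows that
\begin{equation}\label{exp}
\E e^{|A(f_\lambda)|}\le C\qquad\mbox{whenever }\|f'\|_\infty\le1 .
\end{equation}
The same bound holds for any function supported on an arc of length
$s$ with derivative at most $1/s$.

Call $\sum c_x$, taken over an arc, the charge of the arc. On the
lattice, the indicator of an arc of $s$ sites is a sum of $O(\log2s)$
functions of the last type, so its charge has variance $O(\log^22s)$.
For a site $y$, let $K(y)$ be the least $K\ge1$ such that, for all
$s\ge1$, every arc within distance $s$ of $y$ has charge at most
$Ks^{3/5}$ in modulus. Chebyshev's inequality and a union bound give
\begin{equation}\label{disc}
\Prob(K(y)>K)\le C/K^2 .
\end{equation}

\subsection{Half filling}

\stmt{Proposition 2.2} {\it Let $M=2N$ and $\beta>0$. Let $f$ be a real
function on the lattice, with coefficients
$\tilde f_k=M^{-1}\sum_xf(\theta_x)e^{-ik\theta_x}$, and suppose that
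$\tilde f_N=0$. Then}
\begin{equation}\label{ir}
\log\E e^{A(f)}\le{1\over\beta}\sum_{0<|k|<N}
{|k||\tilde f_k|^2\over(1-|k|/N)^2}.
\end{equation}

\proof We use Gaussian domination [14]. Let $J$ be an even function on
${\bf Z}/M{\bf Z}$ such that the matrix $(J(x+y-1))_{1\le x,y\le N}$ is
positive semidefinite. Define
$\langle s,{\sf D}s\rangle=\sum_{x<y}J(x-y)(s_x-s_y)^2$. Then spins
$s_x=\pm1/2$ with weight $e^{-\langle s,{\sf D}s\rangle/2}$ satisfy
$\E e^{\langle s,{\sf D}h\rangle}\le e^{\langle h,{\sf D}h\rangle/2}$
for all real $h$.

Take $s_x=(-1)^xc_x$ and $J(x)=-\beta(-1)^x(g(x)+\Gamma)$, where
$g(x)=-\log|2\sin(\pi x/M)|$. The limit $\Gamma\to\infty$ imposes
$\sum c_x=0$ and gives our gas. With $\phi_x=\pi(x-1/2)/M-\pi/4$ we have
$$
g(x+y-1)=-\log(2\cos\phi_x\cos\phi_y)
+\sum_{j\ge1}{(\tan\phi_x\tan\phi_y)^j\over j}.
$$
This matrix is strictly positive on vectors of sum zero, so the
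hypothesis holds for large $\Gamma$. For $0<k<N$, the eigenvalue of
${\sf D}$ belonging to the mode $k$ of $c$ is
$$
{\beta M\over2}\sum_{j\ge0}\Big({1\over k+jM}+{1\over M-k+jM}
-{2\over N+jM}\Big)\ge{\beta M\over2k}(1-k/N)^2 .
$$
For the inequality, note that all terms are nonnegative and keep $j=0$.
This gives (\ref{ir}). \qed

\section{FRACTIONAL CHARGES}
\setcounter{equation}{0}

From now on $N/M\to p/q$ and
$$
\beta_*:=\beta/q^2<2 .
$$
Choose $1\le a<q$ with $ap\equiv-1$ mod $q$, and put $b=(ap+1)/q\le a$.
Fix a word $B$ of length $a$ containing $b$ ones. Its charge is
$\varepsilon=b-a\rho$, which tends to $1/q$.

For a word $w$, let $w+x$ be the word obtained by inserting $B$ in the
gap after the $x$th letter. We say that $B$ occurs at position $x$ in
$w+x$. For positive random variables, $X\lesssim Y$ will mean that
$X/Y$ is bounded in probability, and $X\asymp Y$ that this holds in both
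directions.

\subsection{The interaction of two blocks}

For a cyclic word $w$ of any length $M'$, with $c_x=w_x-\rho$, put
$$
F(w)=-\sum_{x<y}c_xc_y\log|2\sin(\pi(x-y)/M')| .
$$
Our gas has $\Prob(\omega)\propto e^{-\beta F(\omega)}$.

\stmt{Lemma 3.1} {\it Let $z,z'$ be gaps of $w$ at cyclic distance
$r-1\ge0$. Suppose that, for all $s\ge r$, every subword within distance
$s$ of $z$ has charge at most $Ks^{2/3}$ in modulus, where $K\ge1$.
Then}
\begin{eqnarray}
\lefteqn{F(w+z+z')-F(w+z)-F(w+z')+F(w)}\nonumber\\
&&=-\varepsilon^2\log(2\sin(\pi r/M'))+O(K^2r^{-1/3}).\label{int}
\end{eqnarray}

\proof Two letters joined by arcs of lengths $s,s'$ interact through
$$
G(s,s')=-\log\Big(2\sin{\pi s\over s+s'}\Big)
=-\log{ss'\over(s+s')^2}+G_0\Big({s\over s+s'}\Big),
$$
where $G_0$ is smooth on $[0,1]$. An insertion increases one of the two
lengths by $a$. Pairs with one letter in each new block give the main
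term, with error $O(1/r)$. Pairs within one block give $O(1/M')$.

Let $d(y)$ be the distance from $y$ to $\{z,z'\}$. The pairs formed by a
new block and an old letter give a sum $\sum_yc_yk(y)$. Here $k$ is a
first difference of $G$ in an arc of length at least $r-1+d(y)$. So on
each arc between $z$ and $z'$, the $j$th differences of $k$ are
$O((r+d(y))^{-1-j})$.

The pairs of old letters give $\sum c_xc_yk(x,y)$, where $k$ is now a
second difference of $G$. On each product of the two arcs its
differences of total order $j$ are $O((r+d(x)+d(y))^{-2-j})$. Indeed, if
both insertions lengthen the same arc, that arc has length at least
$r-1+d(x)+d(y)$, and $k$ is smooth across $x=y$. Otherwise $k$ is a
mixed difference, which annihilates $\log s+\log s'$. The missing
diagonal terms total $O(1/M')$.

Sum by parts, starting from $z$ and from $z'$. The two sums are
$O(Kr^{-1/3})$ and $O(K^2r^{-2/3})$ respectively. \qed

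Consider a window of $\ell$ consecutive sites, where $\ell\to\infty$ and
$\ell\le M/6$. Let $I$ be the set of integers in $[\ell/3,2\ell/3]$. For
a word $W$ of length $\ell$, let $n_B(W)$ count the positions in $I$ at
which $B$ occurs.

\stmt{Lemma 3.2} {\it The word $W$ seen in the window satisfies
$\ell\lesssim n_B(W)$.}

\proof By Markov's inequality it suffices to show that a given arc of
$L$ sites contains no $B$ with probability tending to zero as
$L\to\infty$, uniformly for large $M$.

Fix $\delta>0$ and divide the arc into pieces of length $L_0$. Call a
piece good if it has at least $a$ ones and $a$ zeros, and if every
rearrangement of its letters changes $F$ by at most $C_0$. By
(\ref{disc}) and summation by parts, we can choose $L_0$ and then $C_0$
so that each piece is good with probability at least $1-\delta$. With
probability at least $1-2\delta$, half of the pieces are then good.

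If the arc also contains no $B$, any good piece can be rearranged to
create one. The result has at most $3\cdot2^{L_0}$ preimages, since the
altered piece must meet the first occurrence of $B$. The required
probability is thus at most $2\delta+C(\delta)/L$. \qed

\subsection{Mobility}

Let $\mu$ be the law of the word in the window, conditioned on
$n_B\ge1$. This event has probability tending to one.

A {\it move} is a triple $\tau=(V,x,y)$, where $V$ is a word of length
$\ell-a$ and $x\le y$ lie in $I$. It determines
$$
W=V+x,\qquad W'=V+y,\qquad U=V+x+y,\qquad r=y-x+1 .
$$
The move carries a block from $x$ to $y$, changing $W$ into $W'$. The
word $U$ has blocks at positions $x$ and $y+a$. Deleting the first gives
$W'$, and deleting the second gives $W$.

Let $\pi$ be a law on moves such that $\mu$ is the average of the laws
of $W$ and $W'$. Write $\pi(U)$, $\pi(V)$ and so on for marginal
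probabilities. Let $(W^\circ,W^\bullet)$ be $(W,W')$ in random order, so
that $W^\circ$ has law $\mu$. Given a configuration $\omega$ of the gas,
we {\it draw a move} by sampling $\tau$ and the order conditionally on
$W^\circ$ being the word in the window. Let $\omega^\bullet$ be $\omega$
with $W^\circ$ replaced by $W^\bullet$, and define
\begin{equation}\label{TX}
\Theta={\mu(W)\mu(W')\over\pi(U)\pi(V)},\qquad
\Xi={\Prob(\omega^\bullet)\mu(W^\circ)\over\Prob(\omega)\mu(W^\bullet)} .
\end{equation}

\stmt{Proposition 3.3} {\it If $\beta_*<2$, such a law $\pi$ can be
chosen, for each $M$ and $\ell$, so that}
\begin{equation}\label{mob}
r\asymp\ell,\qquad\Theta\asymp1,\qquad\Xi\asymp1 .
\end{equation}

\proof {\it Step 1: the choice of $\pi$.} Partition $\{(x,y):x\le y\}$
into cells as follows. If $y-x\ge2$, take the largest $k$ for which the
dyadic intervals of length $2^k$ containing $x$ and $y$ are distinct and
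not adjacent. The cell is the product of these intervals. If $y-x\le1$,
the cell is a single point and $k=0$. For a cell $c$ let $x_c$ be its
least value of $x$. Then $x,y\in[x_c,x_c+4\cdot2^k]$ and
$2^k\le r\le4\cdot2^k$.

A {\it scheme} is a law of $(\tau,t,t')$ with the following two
properties.
\begin{itemize}
\item[(i)] The average of the laws of $(W,t)$ and $(W',t')$ is the law
of a word drawn from $\mu$, together with a uniformly chosen position in
$I$ at which $B$ occurs in it.
\item[(ii)] The {\it anchors} $t,t'$ lie within $8\cdot2^k$ of $x_c$.
\end{itemize}
Schemes exist, since we may take $x=y=t=t'$, and they form a compact
set. Among the schemes maximizing $\E k$, choose one that maximizes the
entropy of $\tau$. Call it $\pi$. It has two further properties.

(a) {\it In the support of $\pi$, each value of $(U,k)$ is compatible
with at most $C$ cells, and so is each value of $(V,k)$.}

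Suppose that two atoms have the same $U$ and $k$, and that their cells
are more than $C_02^k$ apart. Their four words $W_1,W_1',W_2,W_2'$ each
arise from $U$ by deleting one block. So $W_1$ and $W_2$ are the two
words of a new move, as are $W_1'$ and $W_2'$. The positions of the new
moves lie in $I$. If $C_0$ is large, their scales $k'$ satisfy
$2^{k'}\ge3\cdot2^k+a$, and so the old anchors satisfy (ii) for the new
cells. Transferring a small mass from the two atoms to the two new moves
preserves (i) and increases $\E k$, which is impossible. For $V$, use
insertions in place of deletions.

(b) {\it Given $(c,U)$, the positions $x$ and $y$ are independent. The
same holds given $(c,V)$.}

The word $W$ is a function of $(U,y)$, the word $W'$ is a function of
$(U,x)$, and a cell is a product set. So replacing the conditional law
of $(x,y)$ by the product of its marginals preserves the laws of $(c,W)$
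and $(c,W')$. Sample the anchors from their old conditional laws given
these pairs. The result is a scheme with the same $\E k$, and its
entropy is larger unless $x,y$ were already independent. The argument
for $V$ is the same.

{\it Step 2: entropy.} By (b),
$$
\pi(\tau)={\pi(c,U,x)\pi(c,U,y)\over\pi(c,U)}
={\pi(c,V,x)\pi(c,V,y)\over\pi(c,V)} .
$$
The pairs $(U,y)$, $(V,x)$, $(U,x)$, $(V,y)$ carry the same information
as $(W,y)$, $(W,x)$, $(W',x)$, $(W',y)$ respectively. Hence
$$
{\pi(c,U)\pi(c,V)\over\pi(c,W)\pi(c,W')}
={\pi(c,W,x)\pi(c,W,y)\over\pi(\tau)\pi(c,W)}\cdot
{\pi(c,W',x)\pi(c,W',y)\over\pi(\tau)\pi(c,W')} .
$$
Each factor on the right has mean at most 1, so the left side is
$\lesssim1$.

By (i), (ii) and Lemma 3.2,
$$
\pi(c,W)\le34\cdot2^k\mu(W)/n_B(W)\lesssim\mu(W)\,r/\ell ,
$$
and likewise for $W'$. Put $j=1+\lfloor\log_2\ell\rfloor-k$. By (a), the
mean of $\pi(U)/(j^2\pi(c,U))$ is at most $C\sum_{j\ge1}j^{-2}$, and
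likewise for $V$. Together these bounds give
\begin{equation}\label{ent}
\Theta\gtrsim(\ell/r)^2j^{-4}.
\end{equation}

{\it Step 3: the ratio $\Xi$.} The pair $(W^\circ,W^\bullet)$ is
exchangeable, so $\E\Xi\le1$.

Take a smooth cutoff $\chi$ on the scale $\ell$, supported in the window
and equal to 1 on its middle half. Split the charges as
$\chi c+(1-\chi)c$. The energy of the first part is a function of the
word in the window, and the second part is unchanged by the move.

Let $\varphi$ be the potential of the second part. On the range of the
move, (\ref{exp}) and a dyadic decomposition give
$\E|\varphi'|\le C/\ell$ and $\E|\varphi''|\le C/\ell^2$ at each point.
Hence $\max|\varphi'|\lesssim1/\ell$ there. The move displaces the
particles by a total of $O(\ell)$ sites, so the cross term changes by an
amount bounded in probability.

It follows that $\Xi\asymp H(W^\bullet)/H(W^\circ)$ for a deterministic
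function $H$. This ratio is $\lesssim1$ and has the same law as its
reciprocal. Thus $\Xi\asymp1$.

{\it Step 4: energy.} Take two windows separated by $\ell$ sites, and
draw moves in them independently given $\omega$. Let $\omega^{+-}$ be
obtained by replacing $W_1^\circ$ by $U_1$ and $W_2^\circ$ by $V_2$. It
again has $M$ letters and $N$ ones. Define $\omega^{-+}$ in the same way
with the windows exchanged. Summing over $W_1^\circ,W_2^\circ$ with
$\omega^{+-}$ fixed shows that
$$
\E\Big[{\Prob(\omega^{+-})\over\Prob(\omega)}\,
{\mu(W_1^\circ)\mu(W_2^\circ)\over\pi(U_1)\pi(V_2)}\Big]\le1,
$$
and similarly for $\omega^{-+}$. Let $\omega^\bullet_i$ be $\omega$ with
only the $i$th move performed. Multiplying the two ratios and using
Step 3, we get
\begin{equation}\label{two}
\Theta_1\Theta_2\,{\Prob(\omega^{+-})\Prob(\omega^{-+})\over
\Prob(\omega_1^\bullet)\Prob(\omega_2^\bullet)}\lesssim1 .
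\end{equation}

All four configurations here come from inserting two blocks into one
word, namely $\omega$ with $W_i^\circ$ replaced by $V_i$. The one-block
terms cancel in the ratio, leaving four differences of the form
(\ref{int}). Two are at distances $r_1,r_2$, and two are at distances of
order $\ell$.

The constants $K$ in Lemma 3.1 are bounded by a multiple of $K(t)$,
where $t$ is the anchor of the relevant $W_i^\circ$. By (i) the anchor
is uniform among $n_B\gtrsim\ell$ positions, so (\ref{disc}) gives
$K(t)\lesssim1$. Therefore (\ref{two}) reads
$$
\Theta_1\Theta_2\,(r_1r_2/\ell^2)^{\beta\varepsilon^2}\lesssim1 .
$$
Now $\beta\varepsilon^2\to\beta_*<2$, and $j=O(1+\log(\ell/r))$.
Comparison with (\ref{ent}) gives first $\ell/r_i\lesssim1$, and then
$\Theta_i\asymp1$. \qed

\section{A CRITERION FOR CONDUCTION}
\setcounter{equation}{0}

In this section we study an auxiliary gas depending on a parameter
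$n\to\infty$. Its environment ${\cal E}$ is random. It consists of
finitely many distinct points $X_i\in[-1,1]$ grouped in pairs, real
numbers $v_i$, a real number $J_{ij}$ for each pair, and an integer $m$.
Given ${\cal E}$, the occupation numbers $s_i\in\{0,1\}$, with
$\sum s_i=m$, have weight
\begin{equation}\label{aux}
\prod_{i<j}|X_i-X_j|^{\beta_*s_is_j}
\exp\Big(\sum_iv_is_i+\sum_{\rm pairs}J_{ij}s_is_j\Big).
\end{equation}
Call a pair {\it $L$-mobile at $x$} if
\begin{itemize}
\item its points lie within $L/n$ of $x$, and each is at least $1/(Ln)$
from every other $X_i$;
\item $|J_{ij}|\le L$ and $s_i+s_j=1$;
\item exchanging $s_i$ and $s_j$ multiplies the weight by at least
$1/L$.
\end{itemize}

\stmt{Proposition 4.1} {\it Let $0<\beta_*<2$. Suppose that, for an
independent uniform point $x\in[-1,1]$,}
\begin{equation}\label{hyp}
\lim_{L\to\infty}\liminf_{n\to\infty}
\Prob(\mbox{some pair is $L$-mobile at $x$})=1 .
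\end{equation}
{\it Let $f=\sum f_kT_k$ be a polynomial, expanded in Chebyshev
polynomials, and put $S(f)=\sum kf_k^2$. Then for each $\delta>0$, with
probability tending to one,}
$$
\Var\Big(\sum_is_if(X_i)\,\Big|\,{\cal E}\Big)\ge{S(f)\over2\beta_*}-\delta .
$$

We will write (\ref{aux}) as a mixture of $\beta=2$ ensembles, by a
Hubbard--Stratonovich transformation. An integration by parts of the
kind used by Mermin [15] then shows that their limiting Jacobi matrices
are reflectionless. For a fixed measure, the analogous conclusion is
Remling's theorem [16]. Variances at $\beta=2$ are read from the Jacobi
matrix as in Breuer and Duits [17].

By (\ref{hyp}), the numbers of occupied and of empty points both tend to
infinity in probability. We may therefore assume that both are at
least 2.

\subsection{Reduction to $\beta=2$}

Put $\gamma^2=2-\beta_*$. On signed measures of mass zero in the plane,
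use the inner product $\langle h,h'\rangle=-\int\!\!\int\log|z-z'|\,dh\,dh'$.
Let $\Phi$ be the centred Gaussian field with covariance
$\gamma^2\langle\,,\rangle$.

Let $\lambda_i$ be the uniform probability measure on the circle about
$X_i$ whose radius is the smaller of $1/n$ and half the distance to the
nearest other point. Let $\lambda_*$ be the equilibrium measure of the
ellipse
$$
\{(w+1/w)/2:\ w=\varrho e^{i\phi}\},\qquad\varrho=1-n^{-1/3},
$$
which encloses these circles for large $n$. For each pair take an
independent standard Gaussian $g$, and set $Y_i'=|J_{ij}|^{1/2}g$ and
$Y_j'={\rm sgn}(J_{ij})Y_i'$. Define
$$
Y_i=\Phi(\lambda_i-\lambda_*)+Y_i',\qquad
\nu=\sum_ie^{v_i+Y_i-\Var Y_i/2}\,\delta_{X_i}.
$$
For $i\ne j$, Newton's theorem shows that the covariance of $Y_i$ and
$Y_j$ is $-\gamma^2\log|X_i-X_j|$ plus a constant, with $J_{ij}$ added
if they are paired.

Given ${\cal E}$, let $s$ and the Gaussian variables have joint density
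proportional to
$$
\prod_{i<j}|X_i-X_j|^{2s_is_j}\prod_i\nu(\{X_i\})^{s_i}
$$
with respect to the Gaussian law. The marginal of $s$ is then
(\ref{aux}). Let ${\cal G}$ be generated by ${\cal E}$ and the Gaussian
variables. Given ${\cal G}$, the particles form the $m$-point orthogonal
polynomial ensemble of $\nu$. Given $({\cal E},s)$, the Gaussian
variables are shifted. In particular
\begin{equation}\label{shift}
\Phi(h)=\Phi_0(h)+\gamma^2\sum_is_i\langle h,\lambda_i-\lambda_*\rangle,
\end{equation}
where $\Phi_0$ is a copy of the original field, independent of
$({\cal E},s)$.

Suppose that the potential of $h$ is harmonic within distance $1/n$ of
$[-1,1]$, and equals $f$ on $[-1,1]$ up to a constant. Let $\partial_f$
denote the derivative under $\nu\mapsto e^{tf}\nu$. Let $G$ be a bounded
smooth function of $\nu$, unchanged when $\nu$ is multiplied by a
constant. Gaussian integration by parts gives
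$\E[\Phi_0(h)G]=\gamma^2\E\partial_fG$, and hence
\begin{equation}\label{ibp}
|\E\partial_fG|\le\gamma^{-1}\|h\|(\E|G|^2)^{1/2}.
\end{equation}

\subsection{The transmission coefficient}

Let ${\sf J}$ be the Jacobi matrix of $\nu$, with orthonormal
polynomials $p_j$. Cut it after the first $m$ indices into blocks
${\sf J}_-$ and ${\sf J}_+$. Let $\kappa\le1$ be the entry joining the
blocks, and $e_\pm$ the basis vectors next to the cut. For $z=x+i\eta$
with $\eta>0$, put
$$
r_\pm(z)=({\sf J}_\pm-z)^{-1}e_\pm,\qquad
u_\pm(z)=\kappa\,e_\pm^Tr_\pm(z),\qquad
\alpha_\pm(z)={\eta|u_\pm'(z)|\over{\rm Im}\,u_\pm(z)}\le1 .
$$
The off-diagonal block of $({\sf J}-z)^{-1}$ is
$-\kappa r_-r_+^T/(1-u_-u_+)$. Its diagonal entries at $e_\pm$ are
\begin{equation}\label{green}
G_\pm={u_\pm\over\kappa(1-u_-u_+)} .
\end{equation}

Let $\zeta(X)=(X-z)/(X-\bar z)$, and let $T(z)$ be the variance of
$\sum s_i\zeta(X_i)$ given ${\cal G}$. It is the squared
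Hilbert--Schmidt norm of an off-diagonal block of $\zeta({\sf J})$, so
\begin{equation}\label{T}
T={4\,{\rm Im}\,u_-\,{\rm Im}\,u_+\over|1-u_-u_+|^2}
=1-{|1-u_-\bar u_+|^2\over|1-u_-u_+|^2}.
\end{equation}
By the Christoffel--Darboux formula we also have
$$
T=4\det{\rm Im}\int{{\bf v}{\bf v}^T\,d\nu\over X-z},\qquad
{\bf v}=\sqrt\kappa\,(p_m,p_{m-1})^T .
$$
The function $\sqrt{\det}$ is concave on positive $2\times2$ matrices,
so $\sqrt T$ is superharmonic in $z$.

\stmt{Lemma 4.2} {\it With $\alpha^2=\alpha_+^2+\alpha_-^2$, and for
$n>2/\eta$,}
\begin{equation}\label{mw}
2\E[T(1-T)]\le\E[T\alpha^2]+C(\E[T\alpha^2])^{1/2},
\end{equation}
{\it where $C$ depends only on $\beta_*$.}

\proof The map $\zeta$ sends the ensemble to the $m$-point ensemble on
the unit circle for the image of $|X-z|^{2(m-1)}\nu$. For this measure,
let $D_j$ be the $j\times j$ Toeplitz determinants, $\varphi_j$ the
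orthonormal polynomials and $a_j$ the Verblunsky coefficients. Let
$\E_j$ and $\Var_j$ refer to the ensemble with $j$ points. The Szeg\H o
recursion [18] gives
$$
\Var_j\Big(\sum\zeta\Big)={D_{j+1}D_{j-1}\over D_j^2}=1-|a_{j-1}|^2,
\qquad\Big|\E_{j+1}\sum\zeta-\E_j\sum\zeta\Big|=|a_ja_{j-1}|,
$$
and also
$|a_j|=|\langle\zeta\varphi_j,\varphi_j^*\rangle|
=|\langle\varphi_{j+1},\varphi_{j+1}^*\rangle|$.

Consider multiplication by $\zeta$ and by $\bar\zeta$. Their
off-diagonal blocks mapping out of the polynomials of degree less than
$m$ have ranges spanned by $\varphi_m$ and $\bar\zeta\varphi_m^*$. In
the Jacobi basis these ranges are spanned by $r_+(\bar z)$ and $r_+(z)$.
Computing the angle between them in both ways gives $|a_m|=\alpha_+$.
The opposite blocks have ranges spanned by $\varphi_{m-1}^*$ and
$\varphi_{m-1}$, and by $r_-(\bar z)$ and $r_-(z)$. This gives
$|a_{m-2}|=\alpha_-$.

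Put $\partial=\partial_{{\rm Re}\,\zeta}+i\partial_{{\rm Im}\,\zeta}$.
Then $\partial\log D_j=\E_j\sum\zeta$ and
$\bar\partial\partial\log D_j=\Var_j(\sum\zeta)$. Since
$T=D_{m+1}D_{m-1}/D_m^2$, we obtain
$$
|\partial T|\le T(\alpha_++\alpha_-),\qquad
\bar\partial\partial T\ge T\,\bar\partial\partial\log T
=T\Big(2(1-T)-\alpha^2\Big).
$$
Up to constants, ${\rm Re}\,\zeta$ and ${\rm Im}\,\zeta$ are the
potentials of measures on the circle of radius $\eta/2$ about $\bar z$.
By scaling, their energies do not depend on $z$. Apply (\ref{ibp}) with
$G=\partial T$. \qed

\stmt{Lemma 4.3} {\it For uniform $x\in[-1,1]$,}
\begin{equation}\label{pos}
\lim_{c\to0}\limsup_{\eta\to0}\limsup_{n\to\infty}\Prob(T(x+i\eta)<c)=0 .
\end{equation}

\proof Take $z=x+i/n$ and a pair that is $L$-mobile at $x$. Exchanging
its occupation numbers changes $\sum s_i\zeta(X_i)$ by at least $c_L>0$.
It multiplies the conditional probability given ${\cal G}$ by at least
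$L^{-1}e^{Z-\Var Z/2}$. Here, given $({\cal E},s)$, the variable $Z$ is
a centred Gaussian with the variance of $Y_i-Y_j$. This variance is at
most $C_L$, by the separation condition and $|J_{ij}|\le L$.

Let ${\cal S}$ be the set of $s$ admitting an exchange, in a pair
satisfying the separation condition, that changes $\sum s_i\zeta(X_i)$
by at least $c$ and multiplies this conditional probability by at least
$c$. By (\ref{hyp}), $\Prob({\cal S})$ is as close to 1 as we wish, for
large $L$, small $c$ and large $n$. At most $C_L$ pairs are eligible.
Comparing the values before and after the exchange gives
$$
c^2\,\Prob({\cal S}\,|\,{\cal G})\le C_L(1+1/c)\,T(z).
$$
Thus $T(x+i/n)$ is bounded away from zero in probability. Finally,
$\sqrt{T(x+i\eta)}$ is at least the Poisson average of $\sqrt T$ over
the line at height $1/n$, which gives (\ref{pos}). \qed

\subsection{Proof of Proposition 4.1}

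The functions $u_\pm$ are Stieltjes transforms of measures of mass
$\kappa$ on $[-1,1]$. Pass to a subsequence along which
$(\kappa,u_-,u_+)$ converges in law. For fixed $z$, both $T$ and
$T\alpha^2$ are bounded continuous functions of these data, equal to
zero when $\kappa=0$. So the limit satisfies (\ref{mw}) and
(\ref{pos}).

In the limit, $u_\pm$ have finite nontangential boundary values at
almost every $x$, and $1-u_-u_+$ has nonzero ones. Hence $T$ has
boundary values $T(x)$. If $T(x)>0$ then ${\rm Im}\,u_\pm(x)>0$, while
$\eta u_\pm'(x+i\eta)\to0$ by Cauchy's estimate. So $T\alpha^2\to0$
almost everywhere, whether or not $T(x)>0$.

Letting $\eta\to0$ in (\ref{mw}) now gives $T(x)\in\{0,1\}$, and
(\ref{pos}) excludes 0. By (\ref{T}), almost surely,
$$
u_-\bar u_+=1\qquad\mbox{almost everywhere on }[-1,1].
$$

The functions (\ref{green}) are Stieltjes transforms of probability
measures on $[-1,1]$. We have just shown that their argument is $\pi/2$
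almost everywhere on this interval. It is $0$ to the left and $\pi$ to
the right. The argument determines them, so $G_\pm=-(z^2-1)^{-1/2}$.
Hence $u_-=u_+=u$, where $|u|=1$ on the interval and
$$
1/u-u=-\kappa^{-1}\sqrt{z^2-1}.
$$
Taking imaginary parts near $x=0$ gives $\kappa\ge1/2$. The function
$(1/u+u)^2=4+(z^2-1)/\kappa^2$ cannot have a simple zero in the upper
half plane, so $\kappa\le1/2$. Thus $\kappa=1/2$, and $u$ belongs to the
semicircle law.

It follows that the entries of ${\sf J}$ at any fixed distance from the
cut converge in probability, to $0$ on the diagonal and $1/2$ next to
it. With $A_*=\sum s_if(X_i)$ this gives, in probability,
\begin{equation}\label{two2}
\Var(A_*|{\cal G})=\sum_{i<m\le j}f({\sf J})_{ij}^2\longrightarrow S(f)/4 .
\end{equation}

Let $h$ be the measure
$\sum_k{1\over2}kf_k\varrho^{-k}\cos(k\phi)\,d\phi/2\pi$ on the ellipse.
Its potential inside the ellipse is ${\rm Re}(f-f_0)/2$, and
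$\|h\|^2\to S(f)/8$. The variable $\Phi(h)$ is ${\cal G}$-measurable. By
(\ref{shift}) it equals $\gamma^2A_*/2+\Phi_0(h)$ up to a constant.
Therefore
$$
\E[\Var(A_*|{\cal G})\,|\,{\cal E}]\le\Var(A_*-\Phi(h)\,|\,{\cal E})
={\beta_*^2\over4}\Var(A_*|{\cal E})+\gamma^2\|h\|^2 .
$$
Since $1/4-\gamma^2/8=\beta_*/8$, the proposition follows from
(\ref{two2}). \qed

\section{THE FLUCTUATION FORMULAS}
\setcounter{equation}{0}

Let $\Prob_t$ be the law of the lattice gas tilted by
$e^{tA(f_\lambda)}$. By Proposition 2.1, for fixed $t$ its density is
bounded in $L^2(\Prob)$. So events of small $\Prob$-probability have
small $\Prob_t$-probability. We will prove that
\begin{equation}\label{goal}
\liminf_{M\to\infty}\Var_tA(f_\lambda)\ge\sigma^2(f)
\qquad\mbox{for each real }t .
\end{equation}

\subsection{The embedded gas}

Fix $R>0$. The coordinate $X=\tan(\theta/2)/(R\lambda)$ maps an arc
${\cal A}$ onto $[-1,1]$, with distortion bounded in terms of $R$. Let
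$\Lambda$ be the number of sites in ${\cal A}$, which is of order
$\lambda M$. Fix for now $n\ge6$, put $\ell=\lfloor\Lambda/n\rfloor$,
and take $\pi$ from Proposition 3.3.

A move has four {\it states} $s=00,10,01,11$, with words
$V_s=V,W,W',U$ respectively. Let $\pi_{00}$ and $\pi_{11}$ be the laws
of $V$ and $U$, and put $\pi_{10}=\pi_{01}=2\mu$.

Given $\omega$, place a Poisson process of {\it markers}. A marker
consists of a site, a move $\tau$ with $r\ge\ell^{9/10}$, and a state
$s$, such that $V_s$ is the subword of $\omega$ beginning at that site.
Its rate is
$$
{\pi(\tau)\over\ell\,\pi_s(V_s)} .
$$
The total rate at any site is at most $3/\ell$. Markers in the states
$10$ and $01$ correspond to drawing a move at rate $1/\ell$, and
discarding it if $r<\ell^{9/10}$.

Call a marker {\it active} if its subword lies in ${\cal A}$, and no
other marker's subword comes within $2\ell$ letters of it. There are at
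most $n$ active markers. Change their states in any way that preserves
the total number $m$ of blocks in them, and let the letters and markers
between them shift accordingly. This gives another marked configuration
with the same active markers, because the gaps between markers and the
two outer ends of the active ones are unchanged.

Let ${\cal E}$ be the resulting equivalence class. It records the word
with the $m$ blocks deleted, and two gaps in this word for each active
marker. Let $X_i$ be the coordinates of these gaps, counting sites from
the start of ${\cal A}$. A member $\omega^s$ of the class is specified
by occupation numbers $s_i$ with $\sum s_i=m$. Its conditional
probability is proportional to
\begin{equation}\label{cond}
e^{-\beta F(\omega^s)+tA(f_\lambda)(\omega^s)}\,e^{-\Sigma(\omega^s)}
\prod_{\rm active}{1\over\pi_s(V_s)},
\end{equation}
where $\Sigma$ is the total rate of all markers. We examine the factors
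in turn.

The total rate is a sum of terms of size at most $3/\ell$, each
depending on $\ell+a$ consecutive letters. So up to a constant it is a
sum over active markers of bounded functions of their states.

Apply (\ref{disc}) at the centre of ${\cal A}$. Distinct gaps are at
distance at least $\ell^{9/10}-1$. Hence the hypothesis of Lemma 3.1
holds for every two gaps, and every choice of blocks in the other gaps,
with $K$ bounded in probability for fixed $n$. Also
$|e^{i\theta}-e^{i\theta'}|$ equals $|X-X'|$ times one-body factors. So,
as $M\to\infty$ with $n$ fixed,
$$
F(\omega^s)=-\varepsilon^2\sum_{i<j}s_is_j\log|X_i-X_j|
+(\mbox{affine function of }s)+o(1).
$$
The error tends to zero in probability, uniformly in $s$.

Let $g$ be a function on the circle which, on ${\cal A}$, is a fixed
smooth function of $X$. Changing $s$ shifts each letter by $O(n)$ sites.
By summation by parts and (\ref{disc}), these shifts alter $A(g)$ by
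$o(1)$. The blocks themselves give
\begin{equation}\label{stat}
A(g)(\omega^s)={\rm const}+q^{-1}\sum_is_ig(X_i)+o(1).
\end{equation}

Now let $n\to\infty$ with $M$, so slowly that $\ell\to\infty$, that
$(\varepsilon-1/q)n^3\to0$, and that the errors above are $o(n^{-2})$
in probability. Then (\ref{cond}) agrees with a law of the form
(\ref{aux}) up to a factor $1+o(n^{-2})$. The pairs are the active
markers, and
$$
J_{ij}=\log\Theta+(\beta\varepsilon^2-\beta_*)\log|X_i-X_j|+O(1).
$$
For a marker in state $10$ or $01$, exchanging its occupation numbers
multiplies (\ref{cond}) by $\Xi e^{O(1)}$.

It remains to check (\ref{hyp}). Call a marker good if it is in state
$10$ or $01$ and has $\ell/r,\Theta^{\pm1},\Xi^{\pm1}\le L_0$. Fix
$\delta>0$. By Proposition 3.3, for large $L_0$ a move drawn at a given
site is good with probability at least $1-\delta$.

Near a given point of ${\cal A}$, take $H$ consecutive stretches of
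$12\ell$ sites. With probability at least $1-4\delta$, at least half of
them have total rate at least $1/2$ for good markers beginning in their
middle $\ell$ sites. Given $\omega$, each such stretch has probability
at least $c>0$ that one of these markers begins in it and no other
marker does. That marker is then active, and these events are
independent.

So with probability at least $1-4\delta-(1-c)^{H/2}$ there is a good
active marker in the $H$ stretches. Its pair is $L$-mobile for some $L$
depending only on $L_0,H,R,t,f$ and $\beta$. This proves (\ref{hyp}),
under $\Prob$ and hence under $\Prob_t$.

\subsection{Proof of Theorems 1.1 and 1.2}

Suppose first that $g$ is a polynomial in $X$ on ${\cal A}$. By
(\ref{stat}) and Proposition 4.1,
$$
\liminf\Var_tA(g)\ge\liminf\E_t\Var_t(A(g)|{\cal E})
\ge{S(g)\over2\beta_*q^2}={S(g)\over2\beta}.
$$
The charge $1/q$ has cancelled. Moreover
\begin{eqnarray*}
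S(g)&=&{1\over\pi^2}\int_{-1}^1\!\int_{-1}^1
\Big({g(X)-g(Y)\over X-Y}\Big)^2
{(1-XY)\,dX\,dY\over\sqrt{1-X^2}\sqrt{1-Y^2}}\\
&\ge&{1\over\pi^2}\int_{-1}^1\!\int_{-1}^1
\Big({g(X)-g(Y)\over X-Y}\Big)^2dX\,dY .
\end{eqnarray*}

For fixed $R$, approximate $f$ in $C^1$ by smooth functions $\psi$ such
that $\psi_\lambda$ is a polynomial in $X$ on ${\cal A}$. The choice of
$\psi$ does not depend on $\lambda$. By (\ref{exp}) and the $L^2$ bound
on the tilt, $\Var_tA(f_\lambda-\psi_\lambda)\le C\|f'-\psi'\|_\infty^2$.
So the last lower bound holds for $g=f_\lambda$. As $R\to\infty$ the
double integral increases to the one in (\ref{sig}), by M\"obius
invariance. This proves (\ref{goal}), and the case $t=0$ is
(\ref{lower}).

Since
$$
\log\E e^{tA(f_\lambda)}=\int_0^t(t-t')\Var_{t'}A(f_\lambda)\,dt',
$$
Fatou's lemma gives the lower bound in (\ref{laplace}). The upper bound
follows from (\ref{sharp}) and the lower bound at $-t$. This proves
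Theorem 1.1.

For Theorem 1.2 only the upper bound remains. Replace
$f_\lambda(\theta_x)$ by
$$
{1\over4}\Big(f_\lambda(\theta_{x-1})+2f_\lambda(\theta_x)
+f_\lambda(\theta_{x+1})\Big).
$$
As $\|f_\lambda''\|_{L^1}=O(1/\lambda)$, this changes $A$ by
$O(1/(\lambda M))$ for every configuration. It multiplies $\tilde f_k$
by $\cos^2(\pi k/M)$, so Proposition 2.2 applies.

The resulting factor $\cos^4(\pi k/M)/(1-|k|/N)^2$ in (\ref{ir}) is
bounded, and tends to 1 as $k/N\to0$. The Fourier coefficients of
$f_\lambda$ are $O(1/(\lambda k^2))$, and they differ from the discrete
ones by $O(1/(\lambda M^2))$. So the right side of (\ref{ir}), applied
to $tf_\lambda$ after this smoothing, tends to $t^2\sigma^2(f)/2$. \qed

\subsection{Dipole moment and potential statistics}

Put $S_k=\E|\sum_je^{ik\theta_j}|^2$, and note that
$\sum_{k=1}^{M-1}S_k\le M^2$. For both functions in Corollary 1.3,
$|\tilde f_k|=1/(2|k|)+O(1/M)$ when $0<|k|\le M/2$. By rotation
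invariance, therefore,
\begin{equation}\label{D}
(\Var D)^{1/2}=\Big(\sum_{1\le k<M/2}{S_k\over2k^2}\Big)^{1/2}+O(1).
\end{equation}

Apply (\ref{lower}) to $f=\cos\theta$, for which $\sigma^2=1/\beta$.
With $v=((1-\lambda)/(1+\lambda))^2$, the function $f_\lambda$ is the
real part of $(e^{i\theta}-\sqrt v)/(1-\sqrt v\,e^{i\theta})$. The
sequence $\lambda_M$ in Theorem 1.1 is arbitrary. So for each
$\delta>0$, uniformly in $M^{-1+\delta}\le\lambda\le1$,
$$
{1\over2}(1-v)^2\sum_{1\le k<M/2}v^{k-1}S_k\ge{1\over\beta}-o(1).
$$
Integrate over this range against $dv/(1-v)$, and use
$\int_0^1(1-v)v^{k-1}dv\le k^{-2}$. This shows that the sum in
(\ref{D}) is at least $(1-\delta-o(1))\beta^{-1}\log M$.

At half filling, (\ref{ir}) gives $S_k\le(2k/\beta)(1-k/N)^{-2}$. We use
this for $k\le\delta N$. The remaining terms of the sum contribute
$O(\delta^{-2})$. Letting $\delta\to0$ in both bounds proves
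Corollary 1.3. \qed

\section{RELATIONSHIP WITH THE SUSCEPTIBILITY}
\setcounter{equation}{0}

The tilt $e^{tA(f_\lambda)}$ represents an external potential
$-tf_\lambda/\beta$, and $\E_tA(f_\lambda)$ measures the polarization
that it induces. For a perfect conductor, electrostatics gives the
value $t\sigma^2(f)$, as in [3, Section 4]. A gas locked to the lattice
would give zero in the limit $M\to\infty$.

Under the hypotheses of Theorem 1.1, consider any subsequential limit of
$$
\log\E e^{tA(f_\lambda)}-t^2\sigma^2(f)/2
$$
as a function of $t$. It is convex by (\ref{goal}), and lies between
$0$ and $C(1+|t|)$. So its slope is at most $C$ in modulus. By the
exponential moment bounds of Section 2 the derivatives also converge.
Hence
\begin{equation}
\limsup_{M\to\infty}\Big|\E_tA(f_\lambda)-t\sigma^2(f)\Big|\le C
\qquad\mbox{for all real }t .
\end{equation}
Thus at filling $p/q$ with $\beta<2q^2$, the limiting induced
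polarization is that of a perfect conductor, up to an error bounded
independently of the field. At exact half filling with $\beta<8$,
Theorem 1.2 shows that this error is zero.

\section*{REFERENCES}
\begin{description}
\item[][1] K.~Johansson, Bull.~Sci.~Math.~(2) {\bf 112}, 257 (1988)
\item[][2] G.~Lambert, {\it Mesoscopic central limit theorem for the
circular $\beta$-ensembles and applications}, Electron.~J.~Probab.
{\bf 26} (2021)
\item[][3] T.H.~Baker and P.J.~Forrester, J.~Stat.~Phys. {\bf 88}, 1371
(1997)
\item[][4] M.~Gaudin, J.~Physique {\bf 34}, 511 (1973)
\item[][5] A.~Borodin, V.~Gorin and A.~Guionnet, Publ.~Math.~IH\'ES
{\bf 125}, 1 (2017)
\item[][6] G.~Borot, V.~Gorin and A.~Guionnet, {\it Macroscopic
asymptotics in discrete beta-ensembles and random tilings},
arXiv:2601.16377
\item[][7] O.~Narayan and B.S.~Shastry, J.~Phys.~A {\bf 32}, 1131 (1999)
\item[][8] J.-M.~St\'ephan, G.~Misguich and V.~Pasquier, Phys.~Rev.~B
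{\bf 84}, 195128 (2011)
\item[][9] A.~Schmid, Phys.~Rev.~Lett. {\bf 51}, 1506 (1983)
\item[][10] J.~Hubbard, Phys.~Rev.~B {\bf 17}, 494 (1978)
\item[][11] D.J.~Thouless, Phys.~Rev. {\bf 187}, 732 (1969)
\item[][12] B.~Klartag and J.~Lehec, Studia Math. {\bf 247}, 85 (2019)
\item[][13] D.~Halikias, B.~Klartag and B.A.~Slomka,
Ann.~Fac.~Sci.~Toulouse Math.~(6) {\bf 30}, 267 (2021)
\item[][14] J.~Fr\"ohlich, R.~Israel, E.H.~Lieb and B.~Simon,
Commun.~Math.~Phys. {\bf 62}, 1 (1978)
\item[][15] N.D.~Mermin, J.~Math.~Phys. {\bf 8}, 1061 (1967)
\item[][16] C.~Remling, Ann.~of Math. {\bf 174}, 125 (2011)
\item[][17] J.~Breuer and M.~Duits, J.~Amer.~Math.~Soc. {\bf 30}, 27
(2017)
\item[][18] B.~Simon, {\it Orthogonal Polynomials on the Unit Circle,
Part 1} (AMS, Providence RI, 2005)
\end{description}
\end{document}
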